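# Universal Design-based Inference for the Distribution of Individual Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomization tests based on the Kolmogorov–Smirnov (KS) statistic attain the sharp bound on each quantile of the individual treatment effects (ITEs) separately. Many questions about heterogeneity concern the ITE distribution as a whole. We show that, in terms of worst-case guarantees, one rank-based confidence set competes with the best specialized method for every such question. The set is valid in finite samples in completely randomized experiments with scalar outcomes.

Take any null and any alternative for the ITE distribution. Suppose that a test on $n$ units, under any design, has level $\alpha$ for the null up to rounding by $1/n$. Suppose also that its power exceeds $\alpha+1/n$ whenever the marginal distributions of the potential outcomes imply the alternative. Then our set, computed from $N$ units in arms of comparable size, excludes the null with probability at least $1-\alpha$ whenever the marginals imply the alternative with a Kolmogorov margin of order $\sqrt{n/N}+(\log n/n)^{1/3}$. For a fixed margin and large $n$, a constant multiple of $n$ units therefore suffices. The KS statistic has the same property with order $n^2$ units, and this exponent cannot be lowered.

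For every feature of the ITE distribution that is Lipschitz in Kolmogorov distance, we deduce the exact limit of the minimax gap between a valid confidence bound and the sharp bound. For averages of bounded piecewise monotone functions of the ITE, our set attains the minimax rate up to a logarithmic factor and an additive root-$N$ term.

## 1. Introduction

An experimenter who cares about individual units usually has several questions. How many units benefit, and how many are harmed? How many are affected at all? Could most units share nearly the same effect? Each question concerns the distribution of individual treatment effects (ITEs). An experiment reveals one potential outcome per unit, so it is informative about this distribution through the two marginal distributions of the potential outcomes.

Design-based inference for ITE quantiles was introduced by Caughey et al. (2023) and strengthened by Chen and Li (2024) and Kim et al. (2026). Du and Li (2026) showed that the Kolmogorov–Smirnov (KS) statistic makes this inference sharp. At each quantile, their confidence limit is asymptotically as informative as the bound of Makarov (1982).

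Their argument uses the explicit form of Makarov's bound, which is itself a KS distance. A general question about the ITE distribution has no such formula, and it cannot be answered sharply by combining pointwise bounds (Firpo and Ridder, 2019). This leaves a basic problem. Which questions about the ITE distribution admit sharp design-based inference, and does each of them need its own test?

We show that one test suffices. Our main result, Theorem 2, compares a single rank-based confidence set with an arbitrary competitor. The competitor may choose its design and test after being told the null and the alternative, and neither hypothesis needs to be convex or monotone. If the competitor can guarantee nontrivial power with $n$ units, then our set guarantees power $1-\alpha$ with a constant multiple of $n$ units. This holds up to any fixed Kolmogorov margin, once $n$ is large. The same is true of the KS statistic with order $n^2$ units.

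It follows that, among features that are Lipschitz in Kolmogorov distance, the KS statistic is uniformly sharp whenever any method is (Corollary 2). For averages of bounded piecewise monotone functions of the ITE, we also compare rates at equal sample sizes (Theorem 3). All comparisons concern worst-case guarantees over finite populations with scalar outcomes and no covariates.

These results are specific to treatment effects. For a general functional of the marginals, Kolmogorov neighborhoods can be useless even when estimation is easy. The proportion of odd outcomes among integer outcomes is an example. Our proof uses the monotonicity of the effect in each potential outcome, together with the fact that a design cannot see how the two outcomes are paired.

Section 2 gives the framework and Section 3 discusses earlier work. Section 4 constructs the confidence sets. Sections 5 and 6 contain the optimality results, and Section 7 treats more than two arms. Section 8 works through an example, and Section 9 concludes. Proofs are in the supplementary material.

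## 2. Framework and notation

A *population* consists of $N$ units with fixed potential outcomes $Y_i(1),Y_i(0)$ in a known set $\mathcal Y\subseteq\mathbb R$. The set $\mathcal Y$ is arbitrary and may be the whole line. Let $F=(F_1,F_0)$ be the marginal distributions of the potential outcomes. Let $F_\tau$ be the distribution of the ITEs $\tau_i=Y_i(1)-Y_i(0)$.

A completely randomized experiment (CRE) assigns a uniformly chosen set of $n_1\ge1$ units to treatment and the other $n_0\ge1$ units to control. Write $\hat F_z$ for the empirical distribution of the observed outcomes in arm $z$.

All distributions of outcomes and effects below have finite support. We fix $\alpha\in(0,1/4]$. The symbol $C$ denotes an absolute constant and $C_\alpha$ a constant depending only on $\alpha$. The Kolmogorov distance is
$$d(G,G')=\sup_c|G(c)-G'(c)|,$$
where $G(c)$ is the distribution function. For a set $\mathcal A$ of distributions, $\mathcal A^\eta$ contains the distributions within distance $\eta$ of some member of $\mathcal A$.

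The *identified set* is
$$\mathcal D(F)=\{\text{law of }X-Y:\ X\sim F_1,\ Y\sim F_0\},$$
where the joint distribution of $(X,Y)$ is unrestricted. The marginals *certify* $\mathcal A$ if $\mathcal D(F)\subseteq\mathcal A$. They certify it *with margin* $\eta$ if $\mathcal D(F)^\eta\subseteq\mathcal A$.

A *method for $n$ units* consists of a design and a decision rule, both possibly randomized. The design gives each unit one treatment. It may proceed sequentially and use the outcomes already observed.

A null hypothesis is any set $\mathcal H$ of distributions. A competing test on $n$ units has *level $\alpha$ for $\mathcal H$* if it rejects with probability at most $\alpha$ whenever $d(F_\tau,G)<1/n$ for some $G\in\mathcal H$. This tolerance rounds $\mathcal H$ to populations of size $n$. For a quantile hypothesis $G(c)\ge j/n$ with integer $j$, it adds no populations.

A *feature* is a real function $\theta$ of the ITE distribution. Its sharp lower bound is
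$$\underline\theta(F)=\inf_{G\in\mathcal D(F)}\theta(G).$$
Upper bounds are obtained from $-\theta$. We call $\theta$ *regular* if $|\theta(G)-\theta(G')|\le d(G,G')$. Up to scale, regular features include:

- the proportion of effects in an interval;
- the largest proportion in any interval of a given length;
- the average of a function of bounded variation;
- the distance to any set $\mathcal H$.

A lower confidence bound $L$ is *valid* if $\mathbb P\{L\le\theta(F_\tau)\}\ge1-\alpha$ for every population. Its *shortfall* is the infimum of the $\varepsilon\ge0$ such that
$$\mathbb P\{L\ge\underline\theta(F)-\varepsilon\}\ge1-\alpha\quad\text{for every population.}$$
Let $R_n(\theta)$ be the infimum of the shortfall over all valid methods for $n$ units. A sequence of valid methods is *uniformly sharp* if its shortfall tends to zero.

## 3. Review of existing approaches

For $\theta(G)=1-G(c)$, the sharp bound is $\sup_b\{F_0(b)-F_1(b+c)\}$ (Makarov, 1982; Fan and Park, 2010). Du and Li (2026) attain it by inverting a KS randomization test. They also show that their limits can be obtained by inserting confidence bands for $F_1$ and $F_0$ into this formula.

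Pointwise bounds do not describe $\mathcal D(F)$. Let both marginals be uniform on $\{0,1,2\}$, and let $G_0$ be uniform on $\{-2,-1,0\}$. Then $G_0$ satisfies every Makarov bound. However, it has mean $-1$, while every $G\in\mathcal D(F)$ has mean $0$. Summing $G_0(c)-G(c)$ over $c=-2,\dots,1$ gives
$$\sup_c\{G_0(c)-G(c)\}\ge1/4\quad\text{for all }G\in\mathcal D(F).\tag{1}$$

For a given linear feature, $\underline\theta(F)$ is an optimal transport cost. Ober-Reynolds (2023) and Ji, Lei and Spector (2023) develop superpopulation inference for such bounds. Manole and Niles-Weed (2021) and Hundrieser, Staudt and Munk (2022) give estimation rates under smoothness or entropy conditions on the cost. Our concern is with one finite-sample confidence set that serves all hypotheses, including nonlinear ones.

Several ingredients are classical. Minimizing a functional over a Kolmogorov neighborhood is the method of Donoho (1988). Generalized Kuiper metrics appear in Davies and Kovac (2004). Judging a universal test by the sample size of its best competitor follows Acharya et al. (2011). The proof of Theorem 2 uses Le Cam's method of two mixtures and the sample compression idea of Littlestone and Warmuth (1986). It also uses the reflection construction associated with truncated variation (Łochowski, 2013).

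## 4. Randomization test with a generalized Kuiper statistic for the distribution of individual treatment effects

### 4.1 The statistic and its randomization distribution

For distributions $\mu,\mu'$ and an integer $K\ge1$, define
$$V_K(\mu,\mu')=\max\sum_j|\mu(I_j)-\mu'(I_j)|,\qquad d_V(\mu,\mu')=\max_{K\ge1}\frac{V_K(\mu,\mu')}{\sqrt K}.$$
The first maximum is over families of at most $K$ disjoint intervals, which may be single points or unbounded. The function $d_V$ is a metric, and
$$d\le d_V,\qquad V_K\le\sqrt K\,d_V,\qquad V_K\le2K\,d.\tag{2}$$

Let $U$ be the uniform distribution on $\{1,\dots,N\}$. Let $U_z$ be the uniform distribution on a uniformly chosen subset of size $n_z$. Let $g_z$ be the $1-\alpha/2$ quantile of $d_V(U_z,U)$, and put $g=\max(g_1,g_0)$. These critical values depend only on $(n_1,n_0,\alpha)$. Define the event
$$\mathcal E=\{d_V(\hat F_z,F_z)\le g_z\text{ for }z=0,1\}.$$
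Define $g_z^{\rm KS}$, $g^{\rm KS}$ and $\mathcal E^{\rm KS}$ in the same way with $d$ in place of $d_V$.

**Proposition 1.** In a CRE on any population, each of $\mathcal E$ and $\mathcal E^{\rm KS}$ has probability at least $1-\alpha$. Moreover, $g_z^{\rm KS}\le g_z\le C_\alpha/\sqrt{n_z}$.

### 4.2 Confidence sets for the ITE distribution

Let
$$\mathcal C=\bigcup\big\{\mathcal D(F'):\ F_z'\text{ is supported in }\mathcal Y\text{ and }d_V(\hat F_z,F_z')\le g_z\text{ for }z=0,1\big\}.$$
We reject $\mathcal H$ if $\mathcal C\cap\mathcal H=\emptyset$. We bound a feature from below by $L_\theta=\inf_{G\in\mathcal C}\theta(G)$. Using $d$ and $g_z^{\rm KS}$ gives $\mathcal C^{\rm KS}$ and $L_\theta^{\rm KS}$.

**Theorem 1.** The following hold on $\mathcal E$, and their KS versions hold on $\mathcal E^{\rm KS}$.

(i) $F_\tau\in\mathcal D(F)\subseteq\mathcal C$. Thus all tests and bounds derived from $\mathcal C$ are simultaneously valid.

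(ii) Every regular feature that is monotone in stochastic order satisfies $L_\theta\ge\underline\theta(F)-4g$.

(iii) Consider a sequence of populations with tight marginals and $\min(n_1,n_0)\to\infty$. There are constants $\varepsilon_N\to0$ such that every member of $\mathcal C$ is within Lévy distance $\varepsilon_N$ of $\mathcal D(F)$.

Taking $\theta(G)=1-G(c)$ in (ii) gives sharpness at a single threshold. Taking $\theta(G)=\sup_c\{G_0(c)-G(c)\}$ gives root-$N$ sharpness for a one-sided hypothesis on all quantiles jointly. In example (1), $G_0$ is excluded on $\mathcal E$ once $g<1/16$.

**Remark 1.** Let $\mathcal Y$ be an interval or a given finite set. Suppose $\mathcal H$ consists of linear constraints on the masses of $k$ intervals that partition the line. Then $\mathcal C\cap\mathcal H\ne\emptyset$ is a linear feasibility problem with $O(N^2k)$ variables and constraints, in addition to the constraints of $\mathcal H$.

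## 5. Universality of the design-based Kuiper and KS tests

### 5.1 Comparison with an arbitrary test

For $n\ge3$, put $\lambda_n=(\log n/n)^{1/3}$ and
$$\eta_n=8g\sqrt n+8\lambda_n,\qquad \eta_n^{\rm KS}=16\,g^{\rm KS}n+8\lambda_n.\tag{3}$$

**Theorem 2.** Let $n\ge3$, and let $\mathcal H$ and $\mathcal A$ be any sets of distributions. Suppose that some method for $n$ units with outcomes in $\mathcal Y$

- has level $\alpha$ for $\mathcal H$, and
- rejects with probability greater than $\alpha+1/n$ for every population whose marginals certify $\mathcal A$.

Then the following hold in a CRE on any population of $N$ units.

(i) If the marginals certify $\mathcal A$ with margin $\eta_n$, then $\mathcal C\cap\mathcal H=\emptyset$ on $\mathcal E$.

(ii) If the marginals certify $\mathcal A$ with margin $\eta_n^{\rm KS}$, then $\mathcal C^{\rm KS}\cap\mathcal H=\emptyset$ on $\mathcal E^{\rm KS}$.

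The event $\mathcal E$ does not depend on $n$, $\mathcal H$, $\mathcal A$ or the competitor. The guarantee therefore holds for all of them at once.

When $n_1,n_0\ge N/3$, Proposition 1 gives
$$\eta_n\le C_\alpha\sqrt{n/N}+8\lambda_n,\qquad\eta_n^{\rm KS}\le C_\alpha\, n/\sqrt N+8\lambda_n.$$
For a target margin $\eta\ge16\lambda_n$, the set $\mathcal C$ thus needs at most order $n/\eta^2$ units. The set $\mathcal C^{\rm KS}$ needs at most order $n^2/\eta^2$ units.

The proof turns each distribution retained by $\mathcal C$ into an obstacle for the competitor. Suppose $G'\in\mathcal C$ arises from marginals $F'$. Draw $n$ units from a joint distribution with effect law $G'$, and then redraw the two outcomes of each unit independently. No design can detect this change.

The main step shows that the redrawn population has an identified set almost inside $\mathcal D(F)$, although it was drawn from $F'$ and $\mathcal D(F')$ may be far from $\mathcal D(F)$. The extra members of $\mathcal D(F')$ rely on finely tuned pairings of outcomes, and an independent sample of size $n$ contains too few of those pairs.

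**Remark 2.** The competitor may instead work with $r\ge2$ independent draws from a superpopulation. Suppose it rejects with probability at most $\alpha$ when the superpopulation effect law is within $1/n$ of $\mathcal H$. Suppose also that its power exceeds $\alpha+r^2/n$ when the superpopulation marginals certify $\mathcal A$. Then the conclusions of Theorem 2 still hold. Against such a competitor, one takes $n$ to be a large multiple of $r^2$.

### 5.2 Features that admit sharp inference

The same comparison applies to confidence bounds.

**Corollary 1.** For every regular feature $\theta$ and every $n\ge3$,
$$\underline\theta(F)-L_\theta\le R_n(\theta)+\eta_n+1/n\quad\text{on }\mathcal E.$$
The KS version holds on $\mathcal E^{\rm KS}$ with $\eta_n^{\rm KS}$.

Define the modulus of continuity of the sharp bound by
$$\omega_\theta(\delta)=\sup\{\underline\theta(F)-\underline\theta(F'):\ d(F_z,F_z')\le\delta\text{ for }z=0,1\},$$
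where all marginals are supported in $\mathcal Y$. Let $\omega_\theta(0+)$ be its limit as $\delta\downarrow0$.

**Corollary 2.** For every regular feature $\theta$ and every $\mathcal Y\subseteq\mathbb R$,
$$\lim_{n\to\infty}R_n(\theta)=\omega_\theta(0+).$$
The shortfalls of $L_\theta$ and $L_\theta^{\rm KS}$ converge to the same limit as $\min(n_1,n_0)\to\infty$. In particular, the following are equivalent:

(a) some sequence of designs and valid bounds is uniformly sharp for $\theta$;

(b) $\underline\theta$ is uniformly continuous in the Kolmogorov distance between marginals;

(c) the KS bound under complete randomization is uniformly sharp for $\theta$.

When uniform sharpness is impossible, the KS bound still attains the smallest possible limiting shortfall.

## 6. Rates for averages and joint confidence regions

Theorem 2 compares methods at different sample sizes. For linear features, we can compare them at the same sample size.

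**Theorem 3.** Suppose $n_1,n_0\ge N/3$. Let $f:\mathbb R\to[0,1]$ be monotone on each of $k$ intervals that partition the line, and let $\theta(G)=\int f\,dG$. On $\mathcal E$, simultaneously for all such $k$ and $f$,
$$\underline\theta(F)-L_\theta\le C_\alpha\sqrt k\,\log N\,\big\{R_N(\theta)+N^{-1/2}\big\}.$$

The minimax shortfall $R_N(\theta)$ depends on both $f$ and $\mathcal Y$. The set $\mathcal C$ adapts to it using the same critical values for all $f$ and $\mathcal Y$.

For a partition of the line into intervals $J_1,\dots,J_k$, write $p(G)=(G(J_1),\dots,G(J_k))$.

**Corollary 3.** Suppose $n_1,n_0\ge N/3$. Suppose that some method for $N$ units produces a region with the following properties for every population:

- it contains $p(F_\tau)$ with probability at least $1-\alpha$;
- it lies within $\ell_1$ distance $\varepsilon$ of $p(\mathcal D(F))$ with probability at least $1-\alpha$.

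Then, on $\mathcal E$, the region $p(\mathcal C)$ lies within $\ell_1$ distance $C_\alpha\sqrt k\log N\,(\varepsilon+N^{-1/2})$ of $p(\mathcal D(F))$.

## 7. Multi-arm and factorial experiments

Consider $m\ge2$ arms and an individual effect
$$\tau_i=e\big(Y_i(1),\dots,Y_i(m)\big),$$
where $e:\mathbb R^m\to\mathbb R$ is monotone in each argument when the others are fixed. This covers every linear contrast, including individual factorial effects and interactions. Let $\mathcal D(F)$ contain the laws of $e$ under all couplings of the $m$ marginals. Construct the confidence sets as before, using the $1-\alpha/m$ quantile in each arm.

**Theorem 4.** In this setting, Proposition 1 holds with a constant depending on $\alpha$ and $m$. Theorem 1(i), Theorem 2 and Corollaries 1 and 2 hold with (3) replaced by
$$\eta_n=4m\,g\,n^{(m-1)/2}+4m\lambda_n,\qquad\eta_n^{\rm KS}=8m\,g^{\rm KS}n^{m-1}+4m\lambda_n.$$

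No formula for the sharp bound is needed.

## 8. Illustration: the proportion of affected units

Return to two arms, and let $\theta(G)=1-G(\{0\})$. The feature $\theta/2$ is regular.

**Proposition 2.** Let $\mathcal Y=\{1,\dots,2M\}$ with $M=M_N$, and let $n_1/N$ converge to a limit in $(0,1)$.

(i) The shortfall of $L_\theta$ is $O(\sqrt{M/N})$.

(ii) If $N/M^2\to0$, the shortfall of $L_\theta^{\rm KS}$ equals $1$ for all large $N$.

The set $\mathcal C$ is thus uniformly sharp for this feature as soon as $N/M\to\infty$. With $N=o(M^2)$, the KS set can fail to show that any unit is affected, even when the marginals imply that all are. Hence the exponent $2$ in the KS sample size of Theorem 2 cannot be lowered.

The population in the proof can be placed on any $2M$ points. So $\omega_\theta(0+)=1$ for every infinite $\mathcal Y$, and by Corollary 2 no design gives uniformly sharp inference for this feature there.

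## 9. Conclusion

The sharpness that Du and Li (2026) found for quantiles extends to every regular feature for which uniformly sharp inference is possible. A generalized Kuiper statistic achieves this with a constant-factor loss in sample size, at any fixed margin and for large samples.

These are comparisons of guarantees. A test aimed at a particular population may have more power there, and we have not optimized the constants. We do not know whether Theorem 3 extends to nonlinear features, or whether the powers of $n$ in Theorem 4 are necessary for $m\ge3$. Finding a universal confidence set that uses covariates is also open.

# Supplementary Material

Appendix A1 treats the confidence sets, A2 universality, A3 the rates, and A4 the example.

We repeatedly use the bounded differences inequality (McDiarmid, 1989). Suppose a function of independent variables changes by at most $c_i$ when variable $i$ changes. Then it exceeds its mean by $t$ with probability at most $\exp(-2t^2/\sum c_i^2)$, and the same bound holds for the lower tail. Its variance is at most $\sum c_i^2/4$.

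## A1. Proofs of Proposition 1, Theorem 1 and Remark 1

**Proof of Proposition 1.** Rank the units by $Y_i(z)$, breaking ties in a fixed way. Disjoint intervals of outcomes correspond to disjoint intervals of ranks, and half-lines correspond to half-lines. The ranks assigned to arm $z$ form a uniform subset of size $n_z$. Hence $d_V(\hat F_z,F_z)\le d_V(U_z,U)$, and likewise for $d$. A union bound gives the probability statements. The inequality $g_z^{\rm KS}\le g_z$ follows from (2).

To bound $g_z$, first sample $n_z$ points from $U$ with replacement. A class of sets of VC dimension $v$ has expected uniform deviation at most $C\sqrt{v/n_z}$ (Vershynin, 2018, Theorem 8.3.23). Unions of at most $K$ intervals have VC dimension $2K$. Separating the intervals by the sign of their deviation gives $\mathbb EV_K\le C\sqrt{K/n_z}$.

One observation changes $V_K$ by at most $2/n_z$. Therefore
$$\mathbb P\{d_V>C/\sqrt{n_z}+t\}\le\min\Big\{1,\ \sum_{K\ge1}e^{-Kn_zt^2/2}\Big\}.$$
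Integrating gives $\mathbb E\,d_V\le C/\sqrt{n_z}$.

By Hoeffding's comparison, a convex function of a vector-valued sample sum has no larger expectation without replacement than with replacement (van der Vaart and Wellner, 1996, Proposition A.1.9). So the bound also holds for $d_V(U_z,U)$. Markov's inequality completes the proof. ∎

**Proof of Theorem 1.** For (i), take $F'=F$.

For the other parts, let $G'\in\mathcal C$ be the law of $\tau'=X'-Y'$, where $(X',Y')$ has marginals $F'$. On $\mathcal E$ we have $d(F_z,F_z')\le\delta:=2g$. Given couplings of $F_z$ with $F_z'$, we can draw $X\sim F_1$ conditionally on $X'$ and $Y\sim F_0$ conditionally on $Y'$. The law $G$ of $\tau=X-Y$ then belongs to $\mathcal D(F)$.

(ii) We may assume $\delta<1$. The quantile functions satisfy $F_1^{-1}(u-\delta)\le(F_1')^{-1}(u)$ for $u>\delta$. Shifting a uniform variable by $\delta$ modulo one gives a coupling with $\mathbb P(X>X')\le\delta$. Similarly, we arrange $\mathbb P(Y<Y')\le\delta$.

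The law of $\min(\tau,\tau')$ is then within $2\delta$ of $G$ and is stochastically smaller than $G'$. For nondecreasing $\theta$, this gives $\underline\theta(F)\le\theta(G')+2\delta$. For nonincreasing $\theta$, reverse the shifts.

(iii) Fix $\varepsilon>0$. By tightness, there are $r$ disjoint intervals of length at most $\varepsilon$ whose union has $F_z$-mass at least $1-\varepsilon$, for both arms and all populations in the sequence. On each interval, the masses under $F_z$ and $F_z'$ differ by at most $2\delta$.

We can thus couple each pair of marginals to fall in the same interval with probability at least $1-\varepsilon-2r\delta$. This gives $\mathbb P(|\tau-\tau'|>2\varepsilon)\le2\varepsilon+4r\delta$. Let $\delta\to0$ and then $\varepsilon\to0$.

Only the Kolmogorov distance was used, so the KS versions follow as well. ∎

**Technical details for Remark 1.** The observed values in arm $z$ and the open gaps around them divide the line into at most $2n_z+1$ pieces. The sum defining $V_K(\hat F_z,F_z')$ is convex in the portions of a gap's mass given to the intervals that meet it. It is therefore maximized by giving each gap to one interval or to none. So only the masses of the pieces matter, and only $K\le2n_z+1$ is needed.

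Introduce a mass variable for each feasible triple of a treatment piece, a control piece and an effect interval. Each $V_K$ is the length of a longest path in an acyclic graph. A vertex records the current piece, the number of intervals used, and the sign of the current interval, if any. Edge lengths are affine in the mass variables. Vertex potentials express all the bounds on these path lengths with $O(N^2)$ linear constraints. ∎

## A2. Proofs of Theorems 2 and 4, Corollaries 1 and 2, and Remark 2

We begin with two lemmas. A half-line *separates* two numbers if it contains exactly one of them.

**Lemma A1.** Let $V=V_K(\mu,\mu')$. There are a coupling $(X,X')$ of $\mu$ and $\mu'$ and an event $B$ such that $\mathbb P(B^c)\le V$ and
$$\mathbb P\big(B\cap\{H\text{ separates }X\text{ and }X'\}\big)\le V/K\quad\text{for every half-line }H.$$

**Proof.** The case $V=0$ is trivial. Otherwise, put $\delta=V/K$ and list the points of the two supports as $x_1<x_2<\cdots$.

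Set $W_0=0$, and obtain $W_i$ by clipping $W_{i-1}+\mu\{x_i\}-\mu'\{x_i\}$ to $[-\delta,\delta]$. If an amount $a>0$ is clipped from above, delete mass $a$ from $\mu$ at $x_i$. This is possible because $W_{i-1}\le\delta$ implies $a\le\mu\{x_i\}$. If the clipping is from below, delete the mass from $\mu'$. The remaining measures $\nu,\nu'$ satisfy
$$\nu(-\infty,x_i]-\nu'(-\infty,x_i]=W_i\in[-\delta,\delta].\tag{A1}$$

Divide the sequence of clipping steps into maximal runs with the same direction. Let run $j$ end at step $t_j$ and delete total mass $a_j>0$, and put $t_0=0$. If the run clips from above, then $W_{t_j}=\delta$ and $W_{t_{j-1}}\le0$. The other direction is symmetric. Hence the interval $I_j=[x_{t_{j-1}+1},x_{t_j}]$ satisfies
$$|\mu(I_j)-\mu'(I_j)|\ge\delta+a_j.$$
These intervals are disjoint. If there were at least $K$ runs, the first $K$ would contribute more than $K\delta=V$. So there are fewer than $K$ runs, and consequently $\sum_ja_j\le V$.

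The smaller total mass $q$ of $\nu$ and $\nu'$ is thus at least $1-V$. On an event $B$ of probability $q$, couple the lowest mass $q$ of $\nu$ with that of $\nu'$ in increasing order. Couple all remaining mass arbitrarily.

The probability that $B$ occurs and $(-\infty,x]$ separates the pair is
$$\big|\min\{\nu(-\infty,x],q\}-\min\{\nu'(-\infty,x],q\}\big|,$$
which is at most $\delta$ by (A1). On the finite supports, every half-line agrees with such a set or its complement. ∎

The next lemma is stated for the $m$-arm setting of Section 7.

**Lemma A2.** Let $F$ and $F'$ be two lists of $m$ marginals supported in $\mathcal Y$. Let $G'\in\mathcal D(F')$ and $n\ge3$. Put $K=n^{m-1}$ and
$$\Delta=2\sum_zV_K(F_z,F_z'),\qquad\eta=\Delta+4m\lambda_n.$$
There are random populations $\Pi_0$ and $\Pi_1$ of $n$ units with outcomes in $\mathcal Y$, each taking finitely many values, with the following properties.

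(a) Under every design, the observed data have the same law for $\Pi_0$ and $\Pi_1$.

(b) The ITE distribution of $\Pi_0$ is always at distance less than $1/n$ from $G'$.

(c) With probability at least $1-1/n$, the identified set of $\Pi_1$ is contained in $\mathcal D(F)^\eta$.

**Proof.**

*Step 1: construction.* Let $\pi'$ be a coupling of $F'$ with effect law $G'$. Order its atoms by effect and cut them into $n$ consecutive slices of mass $1/n$, splitting atoms if necessary. Let $\pi_i'$ be slice $i$, normalized to mass one.

In $\Pi_0$, draw unit $i$ from $\pi_i'$, independently over $i$. The number of effects at most $c$ lies between $\lfloor nG'(c)\rfloor$ and $\lceil nG'(c)\rceil$. This proves (b).

In $\Pi_1$, draw the outcome $X'_{z,i}$ of unit $i$ in arm $z$ from marginal $z$ of $\pi_i'$, with all $mn$ draws independent. In both populations, the outcomes of a unit not yet observed are independent of the past. The one outcome that the design reveals has the same law in both. Induction over the steps of the design proves (a).

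Write $\tilde F$ for the marginals of $\Pi_1$, and define
$$\rho(G,F)=\min_{G''\in\mathcal D(F)}d(G,G'').$$

*Step 2: comparison in expectation.* We show that, for every fixed $G$,
$$\rho(G,F)\le\mathbb E\rho(G,\tilde F)+\Delta.\tag{A2}$$

For each arm, take the coupling of $F_z$ and $F_z'$ from Lemma A1. Given $X'_{z,i}$, draw a value $X_{z,i}$ and the indicator of an event $B_{z,i}$ from their conditional law under this coupling. Do so independently over $(z,i)$. The laws of $X'_{z,1},\dots,X'_{z,n}$ average to $F_z'$. Hence the laws of the triples $(X_{z,i},X'_{z,i},1_{B_{z,i}})$ average to the law in Lemma A1.

For $\mathbf i=(i_1,\dots,i_m)$, let $X_{\mathbf i}=(X_{z,i_z})_z$, and define $X'_{\mathbf i}$ likewise. A coupling attaining $\rho(G,\tilde F)$ puts random weights $w_{\mathbf i}\ge0$ on the points $X'_{\mathbf i}$, with
$$\sum_{\mathbf i:\,i_z=i}w_{\mathbf i}=1/n\quad\text{for all }z\text{ and }i.$$
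In particular, $w_{\mathbf i}\le1/n$. Define the nonrandom distributions
$$\pi=\mathbb E\sum_{\mathbf i}w_{\mathbf i}\,\delta_{X_{\mathbf i}},\qquad\pi''=\mathbb E\sum_{\mathbf i}w_{\mathbf i}\,\delta_{X'_{\mathbf i}}.$$
The marginal sums of $w$ are fixed, so $\pi$ has marginals $F$. By convexity, the effect law of $\pi''$ is within $\mathbb E\rho(G,\tilde F)$ of $G$. It remains to show that $|\pi(e\le c)-\pi''(e\le c)|\le\Delta$ for each $c$.

Change $X'_{\mathbf i}$ into $X_{\mathbf i}$ one coordinate at a time, and consider the change in coordinate $z$. By monotonicity of $e$, the indicator of $\{e\le c\}$ changes only if a certain half-line separates $X_{z,i_z}$ and $X'_{z,i_z}$. This half-line depends only on the other coordinates. It is therefore independent of all variables in arm $z$, and it does not depend on $i_z$.

Write $V=V_K(F_z,F_z')$. The tuples for which $B_{z,i_z}$ fails have expected total weight
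$$\frac1n\sum_i\mathbb P(B_{z,i}^c)\le V.$$
For the remaining tuples, fix the indices in the other arms and sum over $i_z$. By Lemma A1, the expected number of separated pairs is at most $nV/K$. There are $n^{m-1}$ choices of the other indices, and each weight is at most $1/n$. These tuples thus contribute at most $n^{m-1}V/K=V$. Summing over $z$ proves (A2).

*Step 3: uniformity over the identified set.* Changing one $X'_{z,i}$ changes $\rho(G,\tilde F)$ by at most $1/n$, because the same weights can be reused. Bounded differences and (A2) give, for each fixed $G$,
$$\mathbb P\{\rho(G,F)>\rho(G,\tilde F)+\Delta+t\}\le e^{-2nt^2/m}.\tag{A3}$$

Let $\ell=\lceil1/\lambda_n\rceil$. For a list $s=(\mathbf i_1,\dots,\mathbf i_\ell)$ of index tuples, let $G_s$ put mass $1/\ell$ on each $e(X'_{\mathbf i_j})$. Every $\tilde G\in\mathcal D(\tilde F)$ is within $1/(2\ell)$ of some $G_s$. To see this, take its quantiles at levels $(j-1/2)/\ell$.

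Fix $s$. Redraw independently the at most $m\ell$ variables that determine $G_s$, and call the resulting marginals $\tilde F^s$. They have the same law as $\tilde F$ and are independent of $G_s$. Also,
$$|\rho(G_s,\tilde F^s)-\rho(G_s,\tilde F)|\le m\ell/n.$$

Apply (A3) to $\tilde F^s$ conditionally on $G_s$, with $t^2=m(m\ell+1)\log n/(2n)$. Then take a union bound over the $n^{m\ell}$ lists. With probability at least $1-1/n$,
$$\rho(G_s,F)\le\rho(G_s,\tilde F)+\Delta+t+m\ell/n\quad\text{for all }s.$$
On this event, every $\tilde G\in\mathcal D(\tilde F)$ satisfies
$$\rho(\tilde G,F)\le\Delta+1/\ell+t+m\ell/n.$$

Finally, $\ell\le2/\lambda_n$ and $1/n\le\lambda_n^3\le1$. Hence $1/\ell\le m\lambda_n/2$, $t\le\sqrt{3/2}\,m\lambda_n$ and $m\ell/n\le2m\lambda_n$. These three bounds sum to less than $4m\lambda_n$, which proves (c). ∎

**Proof of Theorem 2.** Work on $\mathcal E$, and suppose that $G'\in\mathcal C\cap\mathcal H$. Then $G'\in\mathcal D(F')$ for some $F'$ with $d_V(F_z,F_z')\le2g$. By (2), the number $\eta$ in Lemma A2 is at most $\eta_n$ when $m=2$.

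Apply the competing test to $\Pi_0$ and $\Pi_1$. By (b), it rejects under $\Pi_0$ with probability at most $\alpha$. By (c) and the margin condition, the marginals of $\Pi_1$ certify $\mathcal A$ with probability at least $1-1/n$. The rejection probability under $\Pi_1$ therefore exceeds
$$(1-1/n)(\alpha+1/n)\ge\alpha.$$
This contradicts (a) and proves (i).

For (ii), use $V_n(F_z,F_z')\le4ng^{\rm KS}$ in the same argument. ∎

**Proof of Corollaries 1 and 2.** Take any $F,F'$ supported in $\mathcal Y$, and let $G'$ attain $\underline\theta(F')$. Let $\varepsilon>R_n(\theta)$, and choose a valid bound $L$ for $n$ units with shortfall less than $\varepsilon$. By Lemma A2, the common law of $L$ under $\Pi_0$ and $\Pi_1$ satisfies
$$\mathbb P\{L\le\underline\theta(F')+1/n\}\ge\frac34,\qquad\mathbb P\{L\ge\underline\theta(F)-\eta-\varepsilon\}\ge\frac34\cdot\frac23.$$
The two events must intersect. Letting $\varepsilon\downarrow R_n(\theta)$ gives
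$$\underline\theta(F)-\underline\theta(F')\le R_n(\theta)+2\sum_zV_n(F_z,F_z')+8\lambda_n+1/n.\tag{A4}$$
Applying (A4) to every $F'$ in the definition of $\mathcal C$ or $\mathcal C^{\rm KS}$ proves Corollary 1.

Next take the supremum in (A4) over $d(F_z,F_z')\le\delta$, use (2), and let $\delta\downarrow0$. This yields
$$R_n(\theta)\ge\omega_\theta(0+)-8\lambda_n-1/n.$$
Conversely, $L_\theta$ and $L_\theta^{\rm KS}$ are valid. Their shortfalls are at least $R_N(\theta)$ and at most $\omega_\theta(2g)$. Since $g\to0$, all three quantities converge to $\omega_\theta(0+)$. Each of (a)–(c) in Corollary 2 is equivalent to this limit being zero. ∎

**Proof of Theorem 4.** The proofs of Proposition 1 and Theorem 1(i) treat each arm separately, so they apply with $\alpha/m$ in place of $\alpha/2$. By (2), the quantity $\Delta$ in Lemma A2 is at most $4mg\,n^{(m-1)/2}$ on $\mathcal E$, and at most $8mg^{\rm KS}n^{m-1}$ on $\mathcal E^{\rm KS}$. The two preceding proofs now apply with $\eta=\Delta+4m\lambda_n$. ∎

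**Technical details for Remark 2.** Use the empirical joint distributions of $\Pi_0$ and $\Pi_1$ as superpopulations. The $r$ sampled indices are distinct with probability at least $1-r^2/(2n)$. Given distinct indices, the two data laws coincide as in Lemma A2(a). The rejection probability under $\Pi_1$ is thus at most $\alpha+r^2/(2n)$. By (c), it exceeds $\alpha+r^2/n-1/n$. This is a contradiction for $r\ge2$. ∎

## A3. Proofs of Theorem 3 and Corollary 3

Fix $f$ as in Theorem 3, and put $R=R_N(\theta)+4/\sqrt N$. The first lemma gives a lower bound on $R$. The second uses it to limit the oscillation of dual potentials.

**Lemma A3.** Let $1\le s\le N$ and $0<\gamma\le1$. Suppose there are pairs $(x_j,y_j)\in\mathcal Y^2$ and numbers $u_j,v_j$, for $j\le s$, with
$$f(x_j-y_j)=u_j+v_j,\qquad f(x_i-y_j)\ge u_i+v_j+\gamma\quad(i\ne j).$$
Then $\gamma\sqrt{s/N}\le4R$.

**Proof.** The case $s=1$ is immediate, so let $s\ge2$. Adding the inequalities for $(i,j)$ and $(j,i)$ shows that the $x_j$ are distinct and that the $y_j$ are distinct.

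Let $\Pi_0$ consist of $N$ independent uniform draws from the $s$ pairs. In $\Pi_1$, draw the two coordinates independently. Every design gives the same data law under both.

Put $\theta_0=s^{-1}\sum_j(u_j+v_j)$. Under $\Pi_0$, the feature has mean $\theta_0$ and variance at most $1/(4N)$.

Let $A_j$ and $B_j$ count the occurrences of $x_j$ and $y_j$ in the respective arms of $\Pi_1$. Any coupling of its marginals $\tilde F$ sends mass at least $(A_j-B_j)_+/N$ from $x_j$ to points other than $y_j$. Hence
$$\mathbb E\,\underline\theta(\tilde F)\ge\theta_0+\frac\gamma N\sum_j\mathbb E(A_j-B_j)_+.$$

The variable $W=A_j-B_j$ is a sum of independent symmetric variables in $\{-1,0,1\}$. Its variance $v$ is at least $N/s\ge1$, and $\mathbb EW^4\le v+3v^2\le4v^2$. Hölder's inequality gives $\mathbb E|W|\ge v^{3/2}/(\mathbb EW^4)^{1/2}\ge\sqrt v/2$. Therefore
$$\mathbb E\,\underline\theta(\tilde F)\ge\theta_0+\frac\gamma4\sqrt{s/N}.$$
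By bounded differences, $\underline\theta(\tilde F)$ has variance at most $1/(2N)$.

Let $L$ be valid with shortfall less than $\varepsilon$. Chebyshev's inequality gives
$$\mathbb P\Big\{L\le\theta_0+\frac2{\sqrt N}\Big\}\ge\frac34-\frac1{16},\qquad\mathbb P\Big\{L\ge\mathbb E\,\underline\theta(\tilde F)-\frac2{\sqrt N}-\varepsilon\Big\}\ge\frac34-\frac18.$$
These events intersect, so $\varepsilon+4/\sqrt N\ge(\gamma/4)\sqrt{s/N}$. Let $\varepsilon\downarrow R_N(\theta)$. ∎

**Lemma A4.** Let $\varphi$ and $\psi$ be functions on finite sets $S_1,S_0\subseteq\mathcal Y$ with
$$\varphi(x)=\min_{y\in S_0}\{f(x-y)-\psi(y)\}\quad\text{for }x\in S_1.$$
Let $P(\gamma)$ be the largest number of disjoint intervals $[x,x']$ with $x,x'\in S_1$ and $|\varphi(x)-\varphi(x')|\ge\gamma$. Then
$$P(\gamma)\le CkNR^2/\gamma^2\quad\text{for }\gamma>8R.$$

**Proof.** Since $f$ takes values in $[0,1]$, the range of $\varphi$ has length at most one. Thus $P(\gamma)=0$ for $\gamma>1$.

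*Counting valleys.* A $\gamma$-valley is a triple $b<x<b'$ in $S_1$ with $\min\{\varphi(b),\varphi(b')\}\ge\varphi(x)+\gamma$. Let $Q(\gamma)$ be the largest number of $\gamma$-valleys with disjoint spans $[b,b']$. Take such a family $(b_j,x_j,b_j')$, and let $y_j$ attain the minimum defining $\varphi(x_j)$.

For fixed $y\in S_0$, the function $f(\cdot-y)$ is monotone on all but at most $k-1$ of the spans. If it is monotone on span $i$, then
$$f(x_i-y)\ge\min\{f(b_i-y),f(b_i'-y)\}\ge\varphi(x_i)+\psi(y)+\gamma.$$

Join distinct $i$ and $j$ by an edge if $f(\cdot-y_j)$ is not monotone on span $i$, or vice versa. This graph has average degree at most $2(k-1)$. By Turán's theorem, it has an independent set of size at least $Q(\gamma)/(2k)$.

Any nonempty subset of at most $N$ of the corresponding pairs satisfies Lemma A3, with $u_j=\varphi(x_j)$ and $v_j=\psi(y_j)$. If $\gamma>4R$, that lemma rules out a subset of size $N$. It therefore applies to the whole independent set and gives
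$$Q(\gamma)\le32kNR^2/\gamma^2\quad\text{for }\gamma>4R.\tag{A5}$$

*From valleys to increments.* Divide $P(\gamma)$ disjoint intervals into consecutive groups of $33$, discarding any remainder. Consider a group whose span contains no $(\gamma/2)$-valley, and let $b$ maximize $\varphi$ on that span. At least $16$ of its intervals lie on one side of $b$, say the left.

For points $x<x'\le b$ of $S_1$ in the span, the absence of a valley gives $\varphi(x')>\varphi(x)-\gamma/2$. So $\varphi$ rises by at least $\gamma$ across each of the $16$ intervals. Between consecutive intervals it falls by less than $\gamma/2$. Its total rise is at least $8\gamma$. Hence
$$P(\gamma)\le33\{Q(\gamma/2)+P(8\gamma)+1\}.$$

For $8R<\gamma\le1$, (A5) and $NR^2\ge16$ now give
$$\gamma^2P(\gamma)\le CkNR^2+\frac{33}{64}(8\gamma)^2P(8\gamma).$$
Iterating until the argument of $P$ exceeds one proves the lemma. ∎

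**Proof of Theorem 3.** If $R\ge1/4$, the result is trivial. Assume $R<1/4$, work on $\mathcal E$, and take any $F'$ in the definition of $\mathcal C$. Then $d_V(F_z,F_z')\le2g$. Let $S_z$ be the union of the supports of $F_z$ and $F_z'$.

Linear programming duality gives functions with $\varphi(x)+\psi(y)\le f(x-y)$ on $S_1\times S_0$ and
$$\underline\theta(F)=\int\varphi\,dF_1+\int\psi\,dF_0.$$
Raise $\varphi$ as far as the constraints allow, and then raise $\psi$. Every point of $S_1$ and $S_0$ then belongs to a tight constraint. Thus Lemma A4 applies to $\varphi$ and, by symmetry, to $\psi$. Feasibility gives
$$\underline\theta(F)-\underline\theta(F')\le\int\varphi\,d(F_1-F_1')+\int\psi\,d(F_0-F_0').\tag{A6}$$

Put $\gamma_j=2^{1-j}$ for $j\ge0$. Let $j^*$ be the last index with $\gamma_j>8R$. Then $\gamma_{j^*}\le16R$ and $j^*\le C\log N$.

For each $j\le j^*$, scan $S_1$ from left to right. Start a new block whenever $\varphi$ differs by at least $\gamma_j$ from its value at the start of the current block. Let $\varphi_j$ equal the starting value on each block. Then $|\varphi-\varphi_j|<\gamma_j$, and $\varphi_0$ is constant. Every second interval between successive starting points belongs to a disjoint family, so there are at most $2P(\gamma_j)+1$ blocks.

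For $j\ge1$, the difference $\varphi_j-\varphi_{j-1}$ is bounded by $3\gamma_j$. By Lemma A4, it is constant on each of at most $CkNR^2/\gamma_j^2$ intervals. The definition of $d_V$ gives
$$\Big|\int(\varphi_j-\varphi_{j-1})\,d(F_1-F_1')\Big|\le Cg\sqrt{kN}\,R.$$
The remainder $\varphi-\varphi_{j^*}$ contributes at most $32R$.

The same bounds hold for $\psi$. So (A6) is at most $CR(1+g\sqrt{kN}\log N)$. Proposition 1 gives $g\sqrt N\le C_\alpha$, and taking the supremum over $F'$ completes the proof. ∎

**Proof of Corollary 3.** For $a\in[0,1]^k$, let $\theta_a(G)=a^\top p(G)$. Minimizing $a^\top p$ over the competing region gives a valid bound with shortfall at most $\varepsilon$. Hence $R_N(\theta_a)\le\varepsilon$.

The set $p(\mathcal D(F))$ is compact and convex, and all vectors involved sum to one. By duality, the $\ell_1$ distance from $p(G)$ to this set equals
$$2\max_{a\in[0,1]^k}\{\underline\theta_a(F)-\theta_a(G)\}.$$
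Theorem 3 bounds this quantity for every $G\in\mathcal C$. ∎

## A4. Proof of Proposition 2

(i) On $\mathcal E$, each admissible $F_z'$ is within total variation distance
$$\tfrac12V_{2M}(F_z,F_z')\le g\sqrt{2M}$$
of $F_z$. Use maximal couplings in the construction from the proof of Theorem 1. Then $\tau\ne\tau'$ with probability at most $2g\sqrt{2M}$. Hence $\underline\theta(F)-L_\theta\le2g\sqrt{2M}$, and Proposition 1 gives the rate.

(ii) Give each unit potential outcomes $(2j-1,2j)$ for some $j\le M$, using each $j$ at most $\lceil N/M\rceil$ times. The two supports are disjoint, so $\underline\theta(F)=1$. On the other hand,
$$d(F_1,F_0)\le1/M+1/N=o(N^{-1/2}).$$

The statistic $d(U_z,U)$ equals $1-n_z/N$ times the two-sample KS statistic of a random split. By Smirnov's limit theorem, $\sqrt N\,d(U_z,U)$ converges to a positive multiple of the Kolmogorov distribution. That distribution function is continuous and strictly increasing on $(0,\infty)$. Therefore, with probability at least $1-\alpha-o(1)$,
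$$d(\hat F_1,F_1)\le g_1^{\rm KS}\qquad\text{and}\qquad d(\hat F_0,F_0)\le g_0^{\rm KS}-d(F_1,F_0).$$

On this event, the marginals $F'=(F_1,F_1)$ are admissible. Their identical coupling has effect zero, so $L_\theta^{\rm KS}=0$. The event has probability greater than $\alpha$ for all large $N$, and the shortfall is therefore $1$. ∎
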